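# When Shift Invariance Must Reduce Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Singla, Ge, Basri and Jacobs showed that invariance to circular shifts can make linear classifiers and certain wide networks less robust. We ask how much of this loss is unavoidable. Suppose that the distribution of $d$-pixel images is shift invariant and satisfies a log-Sobolev inequality, as the output of any Lipschitz generator with Gaussian input does. We prove that every non-degenerate shift-invariant classifier has $\ell_p$ adversarial examples of size $O(\min\{p,\log\log d\}(\log d)^{1/p-1/2})$, for all $2\le p\le\infty$. This tends to zero for every $p>2$, although classifiers without invariance can keep a constant radius. A matching construction shows that the rate is exact, including the factor $\log\log d$. We then treat long-range correlations, and show that for images with a $1/f^2$ power spectrum the optimal $\ell_\infty$ rate is $(\log d)^{-1/2+o(1)}$. Finally, we prove that a robust classifier of any architecture must have shift consistency close to chance. The proofs need no independence, density or curvature assumption on the data.

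## 1 Introduction

An *adversarial example* is a slightly perturbed input that receives a different label. Singla et al. (2021) proposed shift invariance as one source of such examples. They proved that an invariant linear classifier can use only the DC component of a signal, and that the same happens for an infinitely wide two-layer CNN trained on an antipodal pair. In their experiments, robustness fell as invariance rose across many architectures. This leaves a basic question: could a better architecture or training method provide invariance at no cost?

A simple example shows what is at stake. Let the image be $d$ pixels of standard Gaussian noise, and split the images into two equally likely classes. Thresholding the first pixel gives a classifier that typically withstands $\ell_\infty$ perturbations of constant size, but it is not shift invariant. Thresholding the DC component is invariant, and gives a radius of order $d^{-1/2}$. Thresholding the brightest pixel is also invariant, and gives $(\log d)^{-1/2}$. By a theorem of Keller et al. (2012), no invariant classifier does better.

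That theorem depends on the pixels being independent. A more useful model of images is the output of a Lipschitz generator (Fawzi et al., 2018). Such images have dependent pixels, may lie on a curved manifold, and need not have a density.

In Section 3 we determine the cost of invariance for this model, and for all distributions that satisfy a log-Sobolev inequality. The answer differs from the independent case for every $p>2$. In Section 4 we allow correlations as strong as those of natural images. In Section 5 we treat class-conditional distributions and partially invariant classifiers.

**Our main contribution is a limit on the robustness of all shift-invariant classifiers, whatever their architecture or training, together with a proof that this limit is exact.**

## 2 Related Work

### 2.1 Invariance and Robustness

Besides the results of Singla et al. (2021), Kamath et al. (2021) prove a trade-off between spatial and adversarial robustness for a specially constructed distribution. Daniely and Mehalel (2026) find small adversarial perturbations for random CNNs. Zhang (2019) introduced the consistency score that we use to measure partial invariance.

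### 2.2 Inevitability of Adversarial Examples

Gilmer et al. (2018), Fawzi et al. (2018) and Shafahi et al. (2019) derive adversarial examples for arbitrary classifiers from concentration of measure. For an $L$-Lipschitz generator this reasoning gives a radius of $O(L)$ in every $\ell_p$ norm with $p\ge2$. The one-pixel classifier shows that this cannot be improved in general. So concentration alone does not make $\ell_\infty$ perturbations shrink as images grow. We show that a log-Sobolev inequality together with invariance does.

### 2.3 Influences and Sharp Thresholds

The principle that symmetry improves concentration comes from Kahn et al. (1988), Talagrand (1994) and Friedgut and Kalai (1996). Keller et al. (2012) give its geometric form for Gaussian and related product measures, and name non-product measures as the most challenging extension. Known extensions need extra structure. Examples are monotone measures (Graham and Grimmett, 2006), coordinatewise commutation with a semigroup (Cordero-Erausquin and Ledoux, 2012), Gaussian fields (Chatterjee, 2014), and bounded-degree Markov random fields (Koehler et al., 2023). We assume only a log-Sobolev inequality.

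Our proof borrows an entropy inequality used by Falik and Samorodnitsky (2007), the extension formula of McShane (1934), and the integration by parts familiar from randomized smoothing. The new ingredient is a repeated smoothing in auxiliary variables that are coupled to the large coordinates of the gradient.

## 3 Shift invariance and the robust radius

We consider signals or images $x\in\mathbb R^d$ and write $P_sx$ for the circular shift of $x$ by $s$. A random image $X$ is *shift invariant* if every $P_sX$ has the law of $X$. Logarithms are natural, $\operatorname{sd}$ denotes standard deviation, and $C,c$ are positive absolute constants.

For a positive semidefinite matrix $\Sigma$, put $|v|_\Sigma^2=v^T\Sigma v$. We say that $X$ satisfies the *log-Sobolev inequality* $\mathrm{LSI}(\Sigma)$ if
$$\operatorname{Ent}(\varphi(X)^2)\le 2\,\mathbb E|\nabla\varphi(X)|_\Sigma^2$$
for all $C^1$ functions $\varphi$ with bounded gradient. Here $\operatorname{Ent}(U)=\mathbb E[U\log U]-\mathbb EU\log\mathbb EU$. If $Z$ is a standard Gaussian vector of any dimension and $g$ is $L$-Lipschitz in the Euclidean norm, then $g(Z)$ satisfies $\mathrm{LSI}(L^2I)$. For example, a convolutional generator with stride one and circular padding, fed with white noise, meets both assumptions.

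For a set $S$ of shifts, let $f_S(x)=|S|^{-1}\sum_{s\in S}f(P_sx)$. Define
$$\rho_p(k)=\min\{p,\log\log k\}\,(\log k)^{1/p-1/2}.$$

**Theorem 1.** *Let $X$ be shift invariant and satisfy $\mathrm{LSI}(L^2I)$. Let $2\le p\le\infty$, let $f$ be 1-Lipschitz in $\ell_p$, and let $S$ be any set of $k\ge16$ shifts. Then*
$$\operatorname{sd}(f_S(X))\le CL\rho_p(k).$$
*In particular, $\operatorname{sd}(f(X))\le CL\rho_p(d)$ if $f$ is shift invariant.*

All proofs are in the supplementary material. The idea is easiest to see for $p=\infty$ and invariant $f$. Averaging $f$ over independent noise of size $\tau$ in each pixel changes it by at most $\tau$, and makes its gradient vary slowly. The gradient has $\ell_1$ norm at most one, so by symmetry each coordinate is rarely large. But the log-Sobolev inequality prevents a slowly varying function from having rare peaks. With $\tau\approx L/\sqrt{\log d}$, one round of smoothing therefore halves the mean squared gradient. After about $\log\log d$ rounds, the smoothed function is nearly constant on the data.

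A classifier $h$ is a measurable map from $\mathbb R^d$ to a finite set of labels. Its *robust radius* at $x$ is
$$r_p(x)=\inf\{\|x'-x\|_p: h(x')\ne h(x)\}.$$

**Corollary 1.** *Let $X$ be as in Theorem 1, with $d\ge16$. If $h$ is shift invariant and no label has probability greater than $1-\eta$, then*
$$\big(\mathbb E\,r_p(X)^2\big)^{1/2}\le CL\rho_p(d)/\sqrt\eta .$$

By comparison, thresholding one pixel at its median gives $\mathbb E\,r_p(X)^2\ge\operatorname{Var}(X_1)$. When pixels fluctuate on the scale $L$, invariance therefore costs an unbounded factor for every $p>2$.

For white noise and fixed $p>2$, Talagrand's inequality gives the smaller radius $O_p((\log d)^{-1/2})$. One might expect this to persist for Lipschitz generators. It does not.

**Theorem 2.** *For every sufficiently large $d$ there is a 1-Lipschitz generator with a shift-invariant output $X\in\mathbb R^d$ that has the following property. For every $2\le p\le\infty$, some shift-invariant binary classifier gives each label probability at least $0.46$ and satisfies*
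$$\Pr\big(r_p(X)\ge c\,\rho_p(d)\big)\ge0.96 .$$

The generator writes one latent variable onto the roughly $\log d$ brightest pixels of a noise image, where an invariant classifier can find it. Thus $\rho_p(d)$ is the exact worst-case rate, uniformly in $p$ and $d$.

**Note 1.** Invariance of the data cannot be dropped from Theorem 1. If $X=Z_1e_1$, the invariant function $\|X\|_\infty$ has constant variance. Nor can the log-Sobolev inequality be weakened to a Poincaré inequality, since the maximum of $d$ independent exponential variables has variance at least one.

## 4 Shift invariance and long-range correlations

Natural images have power spectra close to $1/f^2$ (Field, 1987). For such data $L$ is far larger than the fluctuation of a pixel, and Theorem 1 says little. We therefore let $\Sigma$ carry the correlations. In this section images are $N\times N$, where $N\ge16$ is a power of two. We write $\delta(i,j)$ for the $\ell_\infty$ distance between pixel positions on the torus.

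**Theorem 3.** *Let $X$ be shift invariant and satisfy $\mathrm{LSI}(\Sigma)$, where*
$$|\Sigma_{ij}|\le\lambda^2\Big(1+\log\frac{N}{1+\delta(i,j)}\Big)\quad\text{for all }i,j.\tag{1}$$
*Let $f$ be 1-Lipschitz in $\ell_\infty$ and let $S$ be the set of all shifts. Then $\operatorname{sd}(f_S(X))\le C\lambda(\log\log N)^2$.*

Under (1), a single pixel can have standard deviation $\lambda\sqrt{\log N}$. The proof follows that of Theorem 1, with the noise attached to blocks of pixels at several scales.

Let $\Sigma_\alpha$ be the circulant covariance with unit diagonal whose spectrum is proportional to $\|\kappa\|_2^{-\alpha}$ at nonzero frequencies $\kappa\in\{-N/2+1,\dots,N/2\}^2$ and vanishes at $\kappa=0$.

**Corollary 2.** *Let $X=\Sigma_\alpha^{1/2}Y$, where $Y$ is shift invariant and satisfies $\mathrm{LSI}(L^2I)$.*

1. *If $0\le\alpha\le2$, every classifier as in Corollary 1 satisfies*
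$$\big(\mathbb E\,r_\infty(X)^2\big)^{1/2}\le \frac{CL(\log\log N)^2}{\sqrt{\eta\log N}}.$$
2. *If $Y$ is standard Gaussian, the one-pixel classifier has root mean square radius 1. Some balanced invariant classifier has root mean square radius at least $c/\sqrt{\log N}$ when $\alpha=2$, and at least $c_\alpha>0$ when $\alpha>2$.*

So among power laws, invariance forces the $\ell_\infty$ radius to vanish exactly when $\alpha\le2$.

## 5 Imperfect and partially invariant classifiers

### 5.1 Class-conditional distributions

A dataset with well separated classes does not satisfy a good log-Sobolev inequality, although each class may. In that case we take $X$ to be drawn from one class, and let $\mathcal M$ be the set of inputs to which the classifier assigns some other label.

**Theorem 4.** *Let $X$ be as in Theorem 1, with $d\ge16$. Let $\mathcal M$ be a shift-invariant Borel set with $\Pr(X\in\mathcal M)=\eta>0$. For $0<\varepsilon\le L$,*
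$$\Pr\big(\operatorname{dist}_\infty(X,\mathcal M)\ge\varepsilon\big)\le\frac{CL^2}{\eta\varepsilon^2}\exp\Big(-\frac{c\,\varepsilon\sqrt{\log d}}{L}\Big).$$

With $L$, the error rate and the attack size fixed, the robust accuracy of an invariant classifier thus tends to zero as $d$ grows. In contrast, for white noise and the error set $\{x_1>t\}$ it does not depend on $d$.

### 5.2 Different levels of shift invariance

The *consistency* of $h$ over $S$ is $\Pr(h(P_sX)=h(P_{s'}X))$, with $s,s'$ independent and uniform in $S$. If the labels have probabilities $\pi_y$, its chance level is $\sum_y\pi_y^2$.

**Corollary 3.** *In the setting of Theorem 1, for every classifier and every $\varepsilon>0$,*
$$\text{consistency}\le\sum_y\pi_y^2+2\Pr\big(r_p(X)<\varepsilon\big)+\frac{CL^2\rho_p(k)^2}{\varepsilon^2}.$$
*In the setting of Theorem 3, the same holds for $p=\infty$ with $\lambda(\log\log N)^2$ in place of $L\rho_p(k)$.*

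This is a trade-off between the two quantities that Singla et al. measured. It applies whether invariance is built into the architecture or learned by augmentation.

## 6 Conclusion

On shift-invariant log-Sobolev data, invariance limits the $\ell_p$ robustness of every classifier for $p>2$, and we have found the exact rate. The limit persists for the $1/f^2$ spectrum and for partial invariance.

These results are asymptotic. We have not optimized the constants or tested the assumptions on real datasets, and we obtain no loss for $p=2$. Theorem 2 also shows that these assumptions alone force only a logarithmic loss. Polynomial losses, such as the $d^{-1/2}$ found by Singla et al., must involve further properties of the data, the architecture or the training.

## References

- Bakry, D., Gentil, I., Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- Chatterjee, S. *Superconcentration and Related Topics*. Springer, 2014.
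- Cordero-Erausquin, D., Ledoux, M. Hypercontractive measures, Talagrand's inequality, and influences. *Geometric Aspects of Functional Analysis*, 2012.
- Daniely, A., Mehalel, I. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415, 2026.
- Falik, D., Samorodnitsky, A. Edge-isoperimetric inequalities and influences. *Combin. Probab. Comput.*, 2007.
- Fawzi, A., Fawzi, H., Fawzi, O. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.
- Field, D. Relations between the statistics of natural images and the response properties of cortical cells. *J. Opt. Soc. Am. A*, 1987.
- Friedgut, E., Kalai, G. Every monotone graph property has a sharp threshold. *Proc. AMS*, 1996.
- Gilmer, J., et al. Adversarial spheres. arXiv:1801.02774, 2018.
- Graham, B., Grimmett, G. Influence and sharp-threshold theorems for monotonic measures. *Ann. Probab.*, 2006.
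- Kahn, J., Kalai, G., Linial, N. The influence of variables on Boolean functions. *FOCS*, 1988.
- Kamath, S., Deshpande, A., Subrahmanyam, K. V., Balasubramanian, V. Can we have it all? On the trade-off between spatial and adversarial robustness of neural networks. *NeurIPS*, 2021.
- Keller, N., Mossel, E., Sen, A. Geometric influences. *Ann. Probab.*, 2012.
- Koehler, F., Lifshitz, N., Minzer, D., Mossel, E. Influences in mixing measures. arXiv:2307.07625, 2023.
- McShane, E. Extension of range of functions. *Bull. AMS*, 1934.
- Shafahi, A., Huang, W. R., Studer, C., Feizi, S., Goldstein, T. Are adversarial examples inevitable? *ICLR*, 2019.
- Singla, V., Ge, S., Basri, R., Jacobs, D. Shift invariance can reduce adversarial robustness. *NeurIPS*, 2021.
- Talagrand, M. On Russo's approximate zero-one law. *Ann. Probab.*, 1994.
- Zhang, R. Making convolutional networks shift-invariant again. *ICML*, 2019.

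---

# Supplementary Material

We use the following standard facts (Bakry et al., 2014, Chapter 5).

- $\mathrm{LSI}(\Sigma)$ implies the Poincaré inequality $\operatorname{Var}\varphi(X)\le\mathbb E|\nabla\varphi(X)|^2_\Sigma$.
- If $X$ and $X'$ are independent and satisfy $\mathrm{LSI}(\Sigma)$ and $\mathrm{LSI}(\Sigma')$, then $(X,X')$ satisfies $\mathrm{LSI}(\Sigma\oplus\Sigma')$. In equal dimensions, $X+X'$ then satisfies $\mathrm{LSI}(\Sigma+\Sigma')$.
- A density $\chi$ on an interval with $(-\log\chi)''\ge\tau^{-2}$ satisfies $\mathrm{LSI}(\tau^2)$.

By *$\tau$-noise* we mean a vector with independent entries of density
$$\chi(t)=\tau^{-1}\cos^2\big(\pi t/(2\tau)\big),\qquad |t|\le\tau .$$
The score $\psi(t)=-\chi'(t)/\chi(t)=(\pi/\tau)\tan(\pi t/(2\tau))$ has mean zero and variance $\pi^2/\tau^2$. Since $\psi'\ge\tau^{-2}$, $\tau$-noise satisfies $\mathrm{LSI}(\tau^2I)$.

## 7 Repeated smoothing

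Theorems 1 and 3 follow from one proposition. We begin with a single round of smoothing.

**Lemma 1.** *Let $Y$ satisfy $\mathrm{LSI}(\Gamma)$ and let $\xi\in\mathbb R^n$ be independent $\tau$-noise. Let $G(y,\xi)$ be smooth with bounded first and second derivatives, and put $W(y)=\mathbb E_\xi\nabla_\xi G(y,\xi)$. Then for any $k_1,\dots,k_n\ge1$,*
$$\sum_j(\log k_j)\,\mathbb EW_j(Y)^2\le\frac{2\pi^2}{\tau^2}\,\mathbb E|\nabla_yG(Y,\xi)|_\Gamma^2+\sum_jk_j\big(\mathbb E|W_j(Y)|\big)^2 .$$

*Proof.* Since $\chi(\pm\tau)=0$, integration by parts gives $\nabla W_j(y)=\mathbb E_\xi[\psi(\xi_j)\nabla_yG(y,\xi)]$. The variables $(\tau/\pi)\psi(\xi_j)$ are orthonormal. Applying Bessel's inequality to each coordinate of $\Gamma^{1/2}\nabla_yG$ gives
$$\sum_j|\nabla W_j(y)|_\Gamma^2\le\frac{\pi^2}{\tau^2}\,\mathbb E_\xi|\nabla_yG(y,\xi)|_\Gamma^2 .\tag{2}$$

Let $U$ be a bounded random variable with $a=\mathbb EU^2>0$, and put $b=(\mathbb E|U|)^2$. Jensen's inequality for $\log(1/|U|)$, under the measure with density $U^2/a$, gives $\operatorname{Ent}(U^2)\ge a\log(a/b)$. Since $a\log(kb/a)\le kb$, it follows that
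$$(\log k)\,\mathbb EU^2\le\operatorname{Ent}(U^2)+k(\mathbb E|U|)^2 .$$
This also holds when $a=0$. Take $U=W_j(Y)$ and $k=k_j$, bound the entropy by $2\mathbb E|\nabla W_j(Y)|_\Gamma^2$, sum over $j$, and use (2). ∎

Let $q$ be conjugate to $p$, and let $\mathbb B$ be the unit ball of $\ell_q$ in $\mathbb R^d$. Fix a set $S$ of shifts and the following data:

- maps $T_1,\dots,T_m:\mathbb B\to\mathbb R^n$;
- an $n\times n$ permutation matrix $Q_s$ for each $s\in S$;
- numbers $k_j\ge1$ such that, for all $i,j$, at most a fraction $1/k_j$ of the $s\in S$ satisfy $Q_se_j=e_i$.

Put $\|w\|_*^2=\sum_jw_j^2\log k_j$. Let $V$ be the closed convex hull of
$$\{(P_s^Tv,\;Q_s^TT_1(v),\dots,Q_s^TT_m(v)):v\in\mathbb B,\ s\in S\}.$$

**Proposition 1.** *Let $X$ be shift invariant and satisfy $\mathrm{LSI}(\Sigma)$. Let $A,B>0$ and $\beta_0,\dots,\beta_m\ge0$. Suppose that every $(v,w_1,\dots,w_m)\in V$ satisfies*
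$$\sum_l\|w_l\|_1\le A,\qquad |v|_\Sigma\le\beta_0,\qquad |v|_\Sigma\le B\|w_l\|_*+\beta_l\quad(1\le l\le m).\tag{3}$$
*Then every $f$ that is 1-Lipschitz in $\ell_p$ satisfies*
$$\operatorname{sd}(f_S(X))\le26AB+\sum_{l=0}^m4^{l-m}\beta_l .$$

*Proof.* **Step 1: extending $f$.** For $\xi=(\xi_1,\dots,\xi_m)\in(\mathbb R^n)^m$ define
$$H(u,\xi)=\sup_{v\in\mathbb B}\Big(\langle v,u\rangle+\sum_l\langle T_l(v),\xi_l\rangle\Big),\qquad F_0(x,\xi)=\inf_z\big(f(z)+H(x-z,\xi)\big).$$
By (3), $H(u,\xi)$ is within $A\|\xi\|_\infty$ of $\|u\|_p$. Since $f(x)=\inf_z(f(z)+\|x-z\|_p)$, we get
$$|F_0(x,\xi)-f(x)|\le A\|\xi\|_\infty.$$
Since $H$ is sublinear, $F_0(a+a')-F_0(a)\le H(a')$ for all $a,a'$.

Replace $F_0$ by its convolution with a narrow Gaussian. This changes it uniformly by at most an arbitrarily small $\gamma>0$, preserves the last inequality, and makes it smooth with bounded first and second derivatives. Now $\langle\nabla F_0,a'\rangle\le H(a')$ for all $a'$. So $\nabla F_0$ lies in the closed convex hull of the vectors $(v,T_1(v),\dots,T_m(v))$, whose support function is $H$. Define
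$$F(x,\xi)=\frac1{|S|}\sum_{s\in S}F_0(P_sx,Q_s\xi_1,\dots,Q_s\xi_m).$$
Then $\nabla F\in V$ everywhere, and $|F(x,\xi)-f_S(x)|\le A\|\xi\|_\infty+\gamma$.

**Step 2: using the symmetry.** Let $\xi_1,\dots,\xi_m$ be $\tau$-noise with $\tau=18B$, independent of each other and of $X$. Put $I_{lj}=\mathbb E|\partial_{\xi_{l,j}}F(X,\xi)|$. The vector $(P_sX,Q_s\xi_1,\dots,Q_s\xi_m)$ has the law of $(X,\xi)$, so
$$I_{lj}\le\frac1{|S|}\sum_s\mathbb E\big|\langle Q_se_j,\nabla_{\xi_l}F_0(X,\xi)\rangle\big|\le\frac{\mathbb E\|\nabla_{\xi_l}F_0(X,\xi)\|_1}{k_j}\le\frac A{k_j}.$$
Also $\sum_jI_{lj}\le A$. Therefore
$$\sum_jk_jI_{lj}^2\le A^2.\tag{4}$$

**Step 3: averaging out the noise.** For $0\le l\le m$ let
$$G_l(x,\xi_{l+1},\dots,\xi_m)=\mathbb E_{\xi_1,\dots,\xi_l}F(x,\xi),\qquad b_l^2=\mathbb E|\nabla_xG_l(X,\xi_{l+1},\dots,\xi_m)|_\Sigma^2 .$$
Every average of $\nabla F$ lies in $V$. In particular $b_0\le\beta_0$.

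Fix $l\ge1$. The vector $Y=(X,\xi_{l+1},\dots,\xi_m)$ satisfies $\mathrm{LSI}(\Gamma)$ with $\Gamma=\Sigma\oplus\tau^2I$. The first inequality in (3) gives
$$\mathbb E|\nabla_yG_{l-1}|_\Gamma^2\le b_{l-1}^2+\tau^2A^2 .$$
Apply Lemma 1 to $G_{l-1}$, with $\xi_l$ as the noise. Here $W=\mathbb E_{\xi_1,\dots,\xi_l}\nabla_{\xi_l}F$, so $\mathbb E|W_j|\le I_{lj}$. By (4),
$$\big(\mathbb E\|W\|_*^2\big)^{1/2}\le\frac{\sqrt2\,\pi}{\tau}(b_{l-1}+\tau A)+A .$$
The vectors $\nabla_xG_l$ and $W$ are components of the same point $\mathbb E_{\xi_1,\dots,\xi_l}\nabla F$ of $V$. Hence $|\nabla_xG_l|_\Sigma\le B\|W\|_*+\beta_l$ pointwise. Since $\sqrt2\pi<4.5$, we obtain
$$b_l\le\tfrac14b_{l-1}+6AB+\beta_l,\qquad\text{and so}\qquad b_m\le8AB+\sum_{l=0}^m4^{l-m}\beta_l .$$

The Poincaré inequality gives $\operatorname{sd}(G_m(X))\le b_m$. By Step 1, $|G_m-f_S|\le18AB+\gamma$ everywhere. Letting $\gamma\to0$ completes the proof. ∎

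## 8 Proof of Theorem 1

*Proof.* By scaling we may take $L=1$. First let $p<\infty$, so that $1<q\le2$. Choose the integer $m\ge1$ with
$$(\log k)^{1/q}\le2^m<2(\log k)^{1/q}.$$
Take $n=d$, $Q_s=P_s$ and $k_j=k$. This is allowed because distinct shifts move a pixel to distinct positions. Let $T_l(v)$ keep the coordinates of $v$ with $|v_i|>2^{-l}$ and set the others to zero. These maps commute with shifts, so $V$ is the closed convex hull of the vectors $(v,T_1(v),\dots,T_m(v))$.

For $v\in\mathbb B$ we have $\|v\|_2\le1$ and $\|v-T_l(v)\|_2^2\le2^{-l(2-q)}$. Both bounds pass to the closed convex hull. So the last two conditions in (3) hold with
$$B=(\log k)^{-1/2},\qquad\beta_l=2^{-l(1-q/2)}.$$

To find $A$, suppose that coordinate $i$ is kept by exactly $a\ge1$ of the maps $T_l$. Then $|v_i|>2^{-(m-a+1)}$, and so
$$a|v_i|\le|v_i|^q\,2^{(q-1)(m+1)}\,a\,2^{-(q-1)a}\le|v_i|^q\cdot4(\log k)^{1/p}\cdot p .$$
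Here we used $a2^{-(q-1)a}\le1/(q-1)\le p$ and $(q-1)/q=1/p$. Summing over $i$ shows that we can take $A=4p(\log k)^{1/p}$.

Finally, $\beta_m\le(\log k)^{1/p-1/2}$ and $\beta_l\le2^{(m-l)/2}\beta_m$, so $\sum_l4^{l-m}\beta_l\le2\beta_m$. Proposition 1 gives
$$\operatorname{sd}(f_S(X))\le105\,p\,(\log k)^{1/p-1/2}.\tag{5}$$

Let $p_0=\max\{2,\log\log k\}$. Since $k\ge16$, we have $p_0\le2\log\log k$, so (5) proves the theorem for $p\le p_0$. If $p_0<p\le\infty$, then $f$ is also 1-Lipschitz in $\ell_{p_0}$. Applying (5) with $p_0$ gives the bound $105e\,p_0(\log k)^{-1/2}\le C\rho_p(k)$. ∎

## 9 Proof of Theorem 2

*Proof.* Let $Z_0,Z_1,\dots,Z_d$ be independent standard Gaussians, and write $Z=(Z_1,\dots,Z_d)$. Choose $t$ with $\Pr(Z_1>t)=(\log d)/d$. For large $d$ we have $t\ge2$ and $\log d\le t^2\le2\log d$. The Gaussian hazard rate at $y>0$ lies between $y$ and $y+1/y$. Therefore
$$d\Pr(Z_1>t+u)\le e^{-tu}\log d\quad(u\ge0),\qquad d\Pr(Z_1>t+u)\ge e^{-2tu}\log d\quad(0\le u\le1).\tag{6}$$

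Let $U=(Z-t)_+$, taken coordinatewise. Let $\Pi$ be the projection onto the Euclidean ball of radius 10, and let $\theta(z)=\min\{1,(20z)_+\}$. Define
$$X=\min(Z,t)+\theta(Z_0)\,\Pi(U).$$
This is a 202-Lipschitz function of $(Z_0,Z)$, and $X$ is shift invariant.

The function $f(x)=\|(x-t)_+\|_p$ is shift invariant and 1-Lipschitz in $\ell_p$. Since $\Pi(U)$ is a positive multiple of $U$, we have $f(X)=\theta(Z_0)\|\Pi(U)\|_p$. Thus $f(X)=0$ with probability at least $1/2$.

By (6), $\mathbb E\|U\|_2^2\le2(\log d)/t^2\le2$. So $\Pi(U)=U$ with probability at least $0.98$.

Put $a=\min\{p,\log\log d\}$ and $u=a/(4t)$, which is at most 1 for large $d$. By (6), the number of coordinates with $U_i>u$ is binomial with mean at least $e^{-a/2}\log d\ge\sqrt{\log d}$. By Chebyshev's inequality, it is at least half its mean with probability at least $0.99$ for large $d$, uniformly in $p$. In that case
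$$\|U\|_p\ge u\Big(\tfrac12e^{-a/2}\log d\Big)^{1/p}\ge\frac{u(\log d)^{1/p}}{\sqrt{2e}}\ge\frac{\rho_p(d)}{14}.$$
Independently of $Z$, $\theta(Z_0)=1$ with probability at least $0.48$. So $f(X)\ge\rho_p(d)/14$ with probability at least $0.48\cdot0.97>0.46$.

Classify $x$ according to whether $f(x)>\rho_p(d)/28$. Each label has probability at least $0.46$, and $r_p(X)\ge\rho_p(d)/28$ with probability at least $0.96$. Rescaling the images by $1/202$ makes the generator 1-Lipschitz. ∎

## 10 Proof of Theorem 3

*Proof.* Call $\nu$ a *level* if $\nu\in\{1,2,4,8,\dots\}$ and $\nu\le\log_2N$. There are $J\le C\log\log N$ levels. At level $\nu$, partition the torus into $4^\nu$ squares $D_{\nu,a}$ of side $N/2^\nu$, indexed by $a\in\mathbb Z_{2^\nu}^2$. Define the vector of block masses by
$$\mu_\nu(v)_a=\sum_{i\in D_{\nu,a}}|v_i| .$$

We first bound $|v|_\Sigma$ by these masses. Given pixels $i,j$, let $\nu$ be the largest level with $\delta(i,j)\le N/2^\nu$; level 1 always qualifies. At this level the two pixels lie in equal or touching squares. By maximality, either $2\nu>\log_2N$ or $\delta(i,j)>N/4^\nu$. In both cases $N/(1+\delta(i,j))<4^\nu$, so (1) gives $|\Sigma_{ij}|\le2\lambda^2\log4^\nu$. Each square equals or touches at most nine squares. Hence
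$$|v|_\Sigma^2\le18\lambda^2\sum_\nu(\log4^\nu)\,\|\mu_\nu(v)\|_2^2 .\tag{7}$$

We apply Proposition 1 with $p=\infty$ and $q=1$. Index the noise by the pairs $(\nu,a)$, and let every $T_l$ be the map $T(v)=(\mu_\nu(v))_\nu$. Use the convention $(P_sx)_i=x_{i+s}$. At each level write
$$s=(N/2^\nu)\,a_\nu(s)+s_\nu,\qquad s_\nu\in\{0,\dots,N/2^\nu-1\}^2,$$
and let $(Q_s\xi)_{\nu,a}=\xi_{\nu,a+a_\nu(s)}$. For uniform $s$ the index $a_\nu(s)$ is uniform, so we may take $k_{\nu,a}=4^\nu$.

Let $u=P_s^Tv$ and $w=Q_s^TT(v)$. Then $w_{\nu,a}$ is the mass of $u$ on the translated square $D_{\nu,a}+s_\nu$. Four such translates cover $D_{\nu,a}$, which gives
$$\mu_\nu(u)_a\le\sum_{a'\in\{0,1\}^2}w_{\nu,a-a'} .$$
These inequalities do not involve $s$, and they define a closed convex set of pairs $(u,w)$. They therefore hold on all of $V$, for each component $w=w_l$. They imply $\|\mu_\nu(u)\|_2\le4\|w_{\nu,\cdot}\|_2$, and (7) then gives $|u|_\Sigma\le17\lambda\|w\|_*$.

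Thus (3) holds with $A=mJ$, $B=17\lambda$, $\beta_0=\lambda\sqrt{1+\log N}$, and $\beta_l=0$ for $l\ge1$. Choose $m\le C\log\log N$ with $4^{-m}\beta_0\le\lambda$. Proposition 1 gives $\operatorname{sd}(f_S(X))\le C\lambda(\log\log N)^2$. ∎

## 11 Proof of Theorem 4

*Proof.* Take $L=1$. Let $f$ be the convolution of $\operatorname{dist}_\infty(\cdot,\mathcal M)$ with an isotropic Gaussian so narrow that the two functions differ by at most $\varepsilon/8$. Then $f$ is shift invariant and $\|\nabla f\|_1\le1$.

Put $\tau=4\pi/\sqrt{\log d}$ and $m=\lfloor\varepsilon/(8\tau)\rfloor$. Then $m\tau^2\le1$. With independent $\tau$-noise $\xi_1,\dots,\xi_m$, define
$$G_l(x)=\mathbb Ef(x+\xi_1+\dots+\xi_l),\qquad Y_l=X+\xi_{l+1}+\dots+\xi_m,\qquad b_l^2=\mathbb E\|\nabla G_l(Y_l)\|_2^2 .$$
Each $Y_l$ satisfies $\mathrm{LSI}(2I)$. Both $G_l$ and $Y_l$ are shift invariant, so $\mathbb E|\partial_jG_l(Y_l)|\le1/d$ for every $j$.

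Apply Lemma 1 with $Y=Y_l$, $G(y,\xi)=G_{l-1}(y+\xi)$ and $k_j=\sqrt d$. This gives
$$\tfrac12(\log d)\,b_l^2\le\tfrac14(\log d)\,b_{l-1}^2+d^{-1/2}.$$
Since $b_0\le1$, the Poincaré inequality yields
$$\operatorname{Var}G_m(X)\le b_m^2\le2^{-m}+4d^{-1/2}\le Ce^{-c\varepsilon\sqrt{\log d}}.$$

The function $G_m$ is within $\varepsilon/4$ of $\operatorname{dist}_\infty(\cdot,\mathcal M)$. It is therefore at most $\varepsilon/4$ on $\mathcal M$, and at least $3\varepsilon/4$ at distance $\varepsilon$ or more from $\mathcal M$. Writing the variance as half the mean squared difference of two independent copies gives
$$\operatorname{Var}G_m(X)\ge\frac{\varepsilon^2}4\,\eta\,\Pr\big(\operatorname{dist}_\infty(X,\mathcal M)\ge\varepsilon\big).$$
Comparing the two bounds proves the theorem. ∎

## 12 Proofs of the Corollaries

*Proof of Corollaries 1 and 3.* Suppose that $\operatorname{sd}(f_S(X))\le R$ for every $f$ that is 1-Lipschitz in $\ell_p$. Let $r=\min\{r_p,\varepsilon\}$ and $f^y=r\,\mathbf 1\{h=y\}$.

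If $h(x)=h(x')$, then $|r(x)-r(x')|\le\|x-x'\|_p$. Otherwise the open balls of radii $r(x)$ and $r(x')$ around $x$ and $x'$ are disjoint, and $r(x)+r(x')\le\|x-x'\|_p$. Hence $\sum_y\pm f^y$ is 1-Lipschitz for every choice of signs. Averaging over independent random signs gives
$$\sum_y\operatorname{Var}f^y_S(X)\le R^2.\tag{8}$$

If $h$ is shift invariant, then $f^y_S=f^y$. By Cauchy–Schwarz, $(\mathbb Ef^y)^2\le\pi_y\mathbb E(f^y)^2$. So the left side of (8) is at least $\eta\,\mathbb E\,r(X)^2$. Letting $\varepsilon\to\infty$ gives
$$\mathbb E\,r_p(X)^2\le R^2/\eta .\tag{9}$$
With Theorem 1, this proves Corollary 1.

For a general $h$ we have $\sum_y(\mathbb Ef^y_S)^2\le\varepsilon^2\sum_y\pi_y^2$, while
$$\sum_y\mathbb E(f_S^y)^2=\mathbb E\big[r(P_sX)\,r(P_{s'}X)\,\mathbf 1\{h(P_sX)=h(P_{s'}X)\}\big]\ge\varepsilon^2\big(\text{consistency}-2\Pr(r_p(X)<\varepsilon)\big).$$
Substituting in (8) and using Theorem 1 or Theorem 3 proves Corollary 3. ∎

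*Proof of Corollary 2.* The image $X$ is shift invariant and satisfies $\mathrm{LSI}(L^2\Sigma_\alpha)$. By Theorem 3 and (9), part 1 follows once we show that $\Sigma_\alpha$ satisfies (1) with $\lambda^2=C/\log N$.

The entry of $\Sigma_\alpha$ at displacement $z$ is
$$\frac1M\sum_{\kappa\ne0}\|\kappa\|_2^{-\alpha}e^{2\pi\mathrm i\,\kappa\cdot z/N},\qquad M=\sum_{\kappa\ne0}\|\kappa\|_2^{-\alpha}.$$
For $0\le\alpha\le2$ we have $M\ge c\sum_{j\le N}j^{1-\alpha}$. The case $z=0$ is immediate. Otherwise assume by symmetry that $|z_1|=\|z\|_\infty=\delta\in[1,N/2]$, and put $K=\lfloor N/\delta\rfloor$.

The frequencies with $\|\kappa\|_\infty\le K$ contribute at most $8\sum_{j\le K}j^{1-\alpha}$ to the sum. For the others, fix $\kappa_2$. As a cyclic sequence in $\kappa_1$, the coefficients $\|\kappa\|_2^{-\alpha}\mathbf 1\{\|\kappa\|_\infty>K\}$ have total variation at most $4\max\{K,|\kappa_2|\}^{-\alpha}$. Since $|1-e^{2\pi\mathrm iz_1/N}|\ge4\delta/N$, summation by parts bounds their contribution by $2K\max\{K,|\kappa_2|\}^{-\alpha}$. After summing over $\kappa_2$, the absolute value of the entry is at most
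$$C\,\frac{\sum_{j\le N}\min\{1,K/j\}\,j^{1-\alpha}}{\sum_{j\le N}j^{1-\alpha}} .$$
This ratio is a weighted average of a nonincreasing function of $j$, so it is nondecreasing in $\alpha$. At $\alpha=2$ it is at most $(2+\log K)/\log N$. Since $K\le2N/(1+\delta)$, this proves part 1.

For part 2, the classifier $\operatorname{sign}(x_1)$ has $r_\infty(X)=|X_1|$, and $X_1$ is standard Gaussian. Next consider
$$f(x)=\Big|N^{-2}\sum_ix_i\,e^{-2\pi\mathrm i\,i_1/N}\Big| .$$
This function is shift invariant and 1-Lipschitz in $\ell_\infty$, and $f(X)$ has a Rayleigh distribution with $\mathbb Ef(X)^2=1/M$. Thresholding $f$ at its median gives a balanced invariant classifier with $\mathbb E\,r_\infty(X)^2\ge\operatorname{Var}f(X)\ge c/M$. Finally, $M\le C\log N$ when $\alpha=2$, and $M$ is bounded in $N$ when $\alpha>2$. ∎
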